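\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{assume}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\hash}{hash}

\title{Linear Convergence is All You Get for Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unrolled networks such as LISTA recover a sparse signal to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ layers. Instance-adaptive variants converge superlinearly after they have found the support, but their guarantees for finding it are still linear. We show that no architecture and no training can shorten this phase by a polynomial factor, unless sequential computation in general can be parallelized. We give two unconditional reductions to noiseless sparse recovery. The first simulates any program with small memory on a dictionary that meets the generalized coherence condition of ALISTA with polynomial slack. The second simulates any Boolean circuit on a dictionary that has the null space property and is a near-isometry in $\ell_1$ on sparse vectors. Hence \textbf{compressed sensing is P-complete even under the null space property}, with respect to polylogarithmic-space reductions, and it is not in NC unless $\mathrm{EXP}=\mathrm{PSPACE}$. Plain thresholding converges linearly on all our instances, so the exponent of $\log(1/\varepsilon)$ in both lower bounds is tight.
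\end{abstract}

\section{Introduction}

The sparse linear inverse problem asks for a vector $\bm{x}^*\in\mathbb{R}^n$ with at most $s$ nonzero entries, given the measurement
\begin{equation}\label{eq:model}
\bm{b}=\bm{A}\bm{x}^*,
\end{equation}
where the \emph{dictionary} $\bm{A}\in\mathbb{R}^{m\times n}$ has fewer rows than columns. We omit noise, since a lower bound for the noiseless problem also applies to solvers that tolerate noise.

Suppose that $\bm{A}$ meets one of the usual recovery conditions. Then (\ref{eq:model}) can be solved in polynomial time, and iterative thresholding typically gains a fixed number of digits per step. \emph{Unrolling} turns these steps into the layers of a network and trains their parameters, in the hope that far fewer layers will do \cite{gregor}. The dictionary is fixed, so the training may spend any amount of effort on it.

How much depth can be saved in this way? The standard guarantees for the learned ISTA (LISTA) give a linear rate \cite{chen18,alista}. HyperLISTA \cite{hyper} uses instance-adaptive parameters to obtain a superlinear rate. That phase starts once the support is known, which the analysis ensures after a number of layers proportional to the logarithm of the dynamic range of $\bm{x}^*$. The remaining task is a linear system, which can even be solved in polylogarithmic depth \cite{csanky}. So the real question is whether some network can find the support without working through the scales of the signal one after another.

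\subsection{Related Works}

Moreau and Bruna \cite{moreau} asked for the best sparse coder under a given computational budget. Chen et al.\ \cite{chen18} proved that LISTA can converge linearly. Liu et al.\ \cite{alista} obtained the same with analytic weights (ALISTA). They also proved a linear lower bound for that layer structure, assuming bounded weights and thresholds that allow no false positives. The lower bounds of \cite{celentano} concern first-order methods on random matrices. Neither result covers general instance-adaptive networks, least-squares layers or attention. Unconditional depth lower bounds are known for the exact representation of certain other functions by ReLU networks \cite{krishnan}.

Classical algorithms show the same pattern as HyperLISTA. Reweighted least squares can be superlinear, but the guarantee is local \cite{irls}. Greedy methods that solve a least-squares problem in each round need up to $O(s)$ rounds, and fewer for signals with few scales \cite{cosamp,htp}.

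The known hardness results concern instances without a recovery condition. Sparse approximation is NP-hard \cite{foucart}, and a barrier in terms of the restricted condition number is given in \cite{lin}. Linear programming is P-complete \cite{dobkin} and remains hard with preprocessing \cite{krr}. For linear codes, the hardness of decoding in \cite{dumer} starts just beyond half the minimum distance. Recovery conditions place the signal inside that radius. We know of no earlier P-hardness result in this regime.

\subsection{Our Contributions}

We treat a learned solver as an arbitrary Boolean circuit of polynomial size, which may depend on the dictionary and on the data distribution in any way.

\underline{First}, we simulate $T$ steps of any program with $w$ bits of memory by one instance of (\ref{eq:model}) with $\log n=O(w^{2/3}\log^{1/3}T)$. The dictionary meets the condition under which ALISTA is analyzed, and ALISTA solves the instance in $8T$ layers (Theorem~\ref{thm:coh}). A superlinear solver would therefore shortcut every such program, including iterated hash functions.

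\underline{Second}, we simulate any circuit of size $N$ with $\log n=O(\log^5N)$, on a dictionary with the null space property (Theorem~\ref{thm:nsp}). This property is necessary and sufficient for $\ell_1$ minimization to recover all $s$-sparse signals.

\underline{Lastly}, we deduce that the depth cannot be lowered to $(\log(1/\varepsilon))^{1-c}\polylog n$ for any $c>0$, in either setting (Corollaries~\ref{cor:coh} and~\ref{cor:nsp}). These lower bounds are conditional. Some assumption is unavoidable, because $\mathrm{P}=\mathrm{NC}$ would put $\ell_1$ minimization in polylogarithmic depth. Our results do not cover the ordinary coherence condition, its symmetric variant in \cite{hyper}, or the two-sided $\ell_2$ restricted isometry property.

\section{Assumptions and Preliminaries}

\textbf{Mathematical Notations:}
Real matrices and vectors are in bold. Objects over a prime field $\F=\F_p$ are in regular type. We write $\bm{v}_S$ for the restriction of $\bm{v}$ to an index set $S$. Logarithms have base two.

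\begin{assume}[Basic assumptions]\label{as:basic}
The signal belongs to
\[
\X(\underline{B},s)=\big\{\bm{x}^*:\ \|\bm{x}^*\|_0\le s,\ \ \underline{B}\le|x^*_i|\le1\ \text{ for all }i\in\supp(\bm{x}^*)\big\}.
\]
\end{assume}

\textbf{Recovery Conditions:}
The \emph{coherence} $\mu(\bm{A})$ is the largest absolute inner product between two distinct normalized columns. The \emph{generalized coherence} of \cite{chen18,alista} is
\[
\tilde\mu(\bm{A})=\min_{\bm{W}:\ \mathrm{diag}(\bm{W}^T\bm{A})=\bm{1}}\ \max_{i\ne j}\big|(\bm{W}^T\bm{A})_{i,j}\big|.
\]
The \emph{ALISTA condition} is $s<(1+1/\tilde\mu)/2$. The \emph{null space property} says that $\|\bm{v}_S\|_1<\frac12\|\bm{v}\|_1$ for all nonzero $\bm{v}\in\ker\bm{A}$ and all $|S|\le s$; see \cite{foucart}. We will obtain a stronger property: for some $\alpha>0$, all $\bm{v}\in\mathbb{R}^n$ and all $|S|\le2s$,
\begin{equation}\label{eq:nsp}
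\|\bm{v}_S\|_1-\delta\|\bm{v}\|_1\ \le\ \alpha\|\bm{A}\bm{v}\|_1\ \le\ (1+\delta)\|\bm{v}\|_1 .
\end{equation}
For $\delta<1/2$ this implies the null space property in its robust form. On $2s$-sparse vectors it is the $\ell_1$ restricted isometry property of \cite{berinde}.

\textbf{ALISTA Model:}
With soft-thresholding $\eta_\theta$, unit step size and $\bm{x}^{(0)}=\bm{0}$, the layers are
\begin{equation}\label{eq:alista}
\bm{x}^{(k+1)}=\eta_{\theta^{(k)}}\big(\bm{x}^{(k)}+\bm{W}^T(\bm{b}-\bm{A}\bm{x}^{(k)})\big).
\end{equation}
Their speed is governed by the coherence accumulated over the support,
\[
\chi(\bm{W},\bm{A},\bm{x}^*)=\max_j\sum_{i\in\supp(\bm{x}^*)}\big|(\bm{W}^T\bm{A}-\bm{I})_{j,i}\big|.
\]
This is at most $\tilde\mu s$ for the matrix $\bm{W}$ that attains $\tilde\mu$. The following is a version of the convergence theorems of \cite{chen18,alista}.

\begin{proposition}\label{prop:upper}
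Let Assumption~\ref{as:basic} hold, let $\chi(\bm{W},\bm{A},\bm{x}^*)\le\delta<1/2$, and set $\theta^{(k)}=\delta(2\delta)^k$. Then $\supp(\bm{x}^{(k)})\subset\supp(\bm{x}^*)$ and $\|\bm{x}^{(k)}-\bm{x}^*\|_\infty\le(2\delta)^k$ for all $k$.
\end{proposition}

\textbf{Learned Solvers:}
Circuits are Boolean with fan-in two. The size $\Lambda$ of an instance is the number of bits of $\bm{A}$ and $\bm{b}$ plus $\log(1/\underline{B})+\log(1/\varepsilon)$.

\begin{definition}\label{def:solver}
A \emph{learned solver} for a class of instances provides a circuit of size $\poly(\Lambda)$ for each $\bm{A},s,\underline{B},\varepsilon$ and each distribution over the instances of the class with these data and size at most $\Lambda$. The circuit maps $\bm{b}$ to a fixed-point vector $\hat{\bm{x}}$, and $\|\hat{\bm{x}}-\bm{x}^*\|_\infty\le\varepsilon$ holds with probability at least $2/3$. The solver is \emph{superlinear} if, for some $c\in(0,1)$, its depth is at most $(\log(1/\varepsilon))^{1-c}\polylog\Lambda$.
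\end{definition}

Matrix products, thresholding, sorting, softmax and matrix inversion all have polylogarithmic depth at polynomial precision. So a network with $K$ such layers of polynomial width is a circuit of depth $K\polylog\Lambda$. In particular, an error bound $\exp(-(K/\polylog\Lambda)^{1+c})$ gives a superlinear solver.

\textbf{More Notations and Assumptions:}
A \emph{program} with $w$ one-bit registers is a list of $T$ instructions $z_k\leftarrow\mathrm{NAND}(z_i,z_j)$. Its input is the initial content of the registers, and its output is the last bit written. The next two assumptions are used only in the corollaries.

\begin{assume}[Sequential programs]\label{as:seq}
There is $\beta>0$ with the following property. For every sufficiently small $\tau>0$, every $c>0$ and infinitely many $w$, some program with $w$ registers and $T=\lceil2^{\tau w}\rceil$ instructions has no circuit of size $2^{\beta w}$ and depth $T^{1-c}$.
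\end{assume}

A table of size $2^w$ shortcuts any program. Assumption~\ref{as:seq} says that much smaller hardware does not. It is a worst-case, exponential-size form of the conjecture that hash chains are sequential; see \cite{vdf}.

\begin{assume}[Deep circuits]\label{as:deep}
There are $\gamma>0$ and a family of circuits of sizes $N\to\infty$ whose functions have no circuits of size $2^{\polylog N}$ and depth $O(N^\gamma)$.
\end{assume}

This holds if some problem in P needs polynomial depth, as is widely believed \cite{ghr}.

\section{Methodologies and Theories}

We first describe a general way to turn computations into dictionaries. We then apply it under the ALISTA condition and under the null space property. All proofs are in the appendix.

\subsection{Preparation: From Relays to Dictionaries}

\begin{definition}\label{def:encode}
A dictionary $\bm{A}$ \emph{encodes} a Boolean function $f$ of at most $n$ bits, with parameters $(\underline{B},s)$, if there are signals $\bm{x}^*(u)\in\X(\underline{B},s)$, one for each input $u$, such that:
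\begin{enumerate}
\item $\bm{b}(u)=\bm{A}\bm{x}^*(u)$ is computed from $u$ in size $\poly(n)$ and depth $\polylog n$;
\item $f(u)=1$ exactly when $\supp(\bm{x}^*(u))$ meets a fixed set of coordinates;
\item $m<n$, the entries of $\bm{A}$ and $\bm{b}(u)$ have $O(\log n)$ bits, $\log(1/\underline{B})\le\poly(n)$, and the squared column norms lie in $[1,1+1/s]$.
\end{enumerate}
\end{definition}

The usual gate-by-gate reductions cannot meet any recovery condition. They use four variables for the four input patterns of a gate and constrain the two marginals. This leaves the direction $(1,-1,-1,1)$ undetermined by the inputs of the gate, and at the output gate it gives a kernel vector of constant support. We need every kernel vector to have larger support than the transcript of the entire computation. We therefore store many bits in each node, and reconstruct each node from many short hashes of its value.

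\begin{definition}\label{def:relay}
Let $q$ be a power of $4$. Let $h_1,\dots,h_q:\Sigma\to\Gamma$ be linear maps between finite vector spaces over $\F$, with $q|\Gamma|<|\Sigma|$. We call them \emph{tags}. A \emph{relay} for $f$ has $s$ nodes arranged in levels $0,1,\dots,t_{\max}$, where $s$ is at least the number of input bits. Node $\nu$ has a value $Y_\nu(u)\in\Sigma$, and:
\begin{enumerate}
\item the values at level $0$ are affine functions of $u$ over $\F$;
\item for each node $\nu$ at a level $t\ge1$ and each $a\le q$, there are a node $\pi(\nu,a)$ at level $t-1$ and a map $\psi_{\nu,a}:\Sigma\to\Gamma$, both independent of $u$, with
\begin{equation}\label{eq:relay}
h_a(Y_\nu(u))=\psi_{\nu,a}\big(Y_{\pi(\nu,a)}(u)\big)\quad\text{for all }u;
\end{equation}
\item $f(u)$ is a function of the value of one fixed node.
\end{enumerate}
\end{definition}

Index columns by pairs $(\nu',Y)$ with $Y\in\Sigma$, and rows by triples $(\nu,a,y)$ with $y\in\Gamma$. Define
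\begin{align*}
\bm{H}_{(\nu,a,y),(\nu',Y)}&=\ind{\nu'=\nu,\ h_a(Y)=y},\\
\bm{R}_{(\nu,a,y),(\nu',Y)}&=\ind{\nu'=\pi(\nu,a),\ \psi_{\nu,a}(Y)=y},
\end{align*}
where the rows of $\bm{R}$ at level $0$ are zero. The diagonal blocks of $\bm{H}$ resemble the matrices of DeVore \cite{devore}. Let $\rho$ be the power of two in $(1/(2qs),1/(qs)]$, and set
\begin{equation}\label{eq:dict}
\bm{A}=(\bm{H}-\rho\bm{R})/\sqrt q .
\end{equation}

\begin{lemma}\label{lem:dict}
The dictionary (\ref{eq:dict}) has $n=s|\Sigma|$ columns and encodes $f$ with parameters $(\rho^{t_{\max}},s)$. Each $\bm{x}^*(u)$ has one nonzero entry per node. All entries of $\bm{A}^T\bm{A}-\bm{H}^T\bm{H}/q$ have magnitude at most $3\rho$.
\end{lemma}

Thus the tags determine the recovery properties, while the small perturbation $\rho\bm{R}$ carries the computation.

\subsection{Incoherent Dictionaries: Optimality of the Linear Rate}

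\begin{theorem}[Programs as incoherent dictionaries]\label{thm:coh}
Fix $\gamma\in(0,1/2]$. Every program with $w$ registers and $T$ instructions, where $2\le w\le T\le2^w$, is encoded by a dictionary $\bm{A}$ with
\[
\log n=O\big(w^{2/3}\log^{1/3}T\big),\qquad s=T^{O(1)},\qquad \underline{B}\ge s^{-2(T-1)},
\]
and
\begin{equation}\label{eq:coh}
\tilde\mu(\bm{A})\le s^{-2+\gamma},\qquad \mu(\bm{A})\le s^{-1+\gamma}.
\end{equation}
The constants depend only on $\gamma$. The network (\ref{eq:alista}) finds the support of every signal in $\X(\underline{B},s)$ within $8T$ layers.
\end{theorem}

\begin{corollary}\label{cor:coh}
Under Assumption~\ref{as:seq}, there is no superlinear learned solver for the instances with $s<(1+1/\tilde\mu)/2$.
\end{corollary}

The proof stores the registers in a tensor of order three. Each node holds four two-dimensional slices, which is much less than the whole memory. The tags of a slice are its contractions along its two modes, and the slices in the other two directions supply them.

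The difficulty is the coherence. There are $s=3qT$ nodes, and two columns of $\bm{H}/\sqrt q$ that share a tag already have inner product at least $1/q$. So $\bm{W}=\bm{A}$ fails. However, each row tag overlaps each column tag. Inclusion--exclusion over these overlaps gives a matrix $\bm{W}$ whose errors are of order $1/q^2$.

Corollary~\ref{cor:coh} is consistent with the superlinear rate of \cite{hyper}, which is asymptotic for fixed $\underline{B}$. Our bound concerns the phase before the support is found.

\subsection{Null Space Property: From Small Memory to All Circuits}

Under (\ref{eq:nsp}) we can drop the restriction on memory. The logarithm of the dynamic range then follows the depth of the circuit.

\begin{theorem}[Circuits as compressed sensing]\label{thm:nsp}
Fix $\delta\in(0,1/2)$. Every circuit with $N\ge2$ inputs and gates in total, and depth $D\ge1$, is encoded by a dictionary $\bm{A}$ with
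\[
\log n=O(\log^5N),\qquad \log(1/\underline{B})=O(D\log^3N).
\]
The dictionary satisfies (\ref{eq:nsp}), and $\chi(\bm{A},\bm{A},\bm{x}^*(u))\le\delta$ for every $u$. Both $\bm{A}$ and $\bm{b}(u)$ can be computed from the circuit and $u$ in space $\polylog N$.
\end{theorem}

\begin{corollary}\label{cor:nsp}
Fix $\delta\in(0,1/2)$, and consider the instances that satisfy (\ref{eq:nsp}) and $\chi(\bm{A},\bm{A},\bm{x}^*)\le\delta$.
\begin{enumerate}
\item Finding $\supp(\bm{x}^*)$ from $(\bm{A},\bm{b})$ is P-complete under polylogarithmic-space reductions. It is not in NC unless $\mathrm{EXP}=\mathrm{PSPACE}$.
\item If some learned solver has depth $\polylog\Lambda$, then every circuit of size $N$ has an equivalent of depth $\polylog N$.
\item Under Assumption~\ref{as:deep}, there is no superlinear learned solver.
\end{enumerate}
\end{corollary}

By Proposition~\ref{prop:upper}, the untrained choice $\bm{W}=\bm{A}$ converges linearly on this class. So learning cannot improve the exponent of $\log(1/\varepsilon)$ there.

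Here the tags are Taylor expansions of polynomials. With only $q=O(r^2)$ expansions of order $r$, they separate sets of nearly $2^r$ values. This lets the order of the null space property exceed the number of nodes. The nodes hold tensor-train hashes \cite{oseledets} of all wire values. They update these hashes by a procedure modelled on the sum-check protocol of \cite{gkr}, run in reverse.

\section{Conclusions and Discussions}

The conditions that make sparse recovery tractable still leave room for arbitrary sequential computation. Under Assumption~\ref{as:seq} or~\ref{as:deep}, respectively, the linear rate of thresholding is optimal under the ALISTA condition and on the class of Corollary~\ref{cor:nsp}. This holds for every architecture and every training method.

The results have three limitations. They determine the exponent of $\log(1/\varepsilon)$ and ignore subpolynomial factors, which matter in practice. The dictionaries are constructed, so nothing is claimed about Gaussian ones. Finally, (\ref{eq:coh}) misses the ordinary condition $s<(1+1/\mu)/2$ by a factor of order $s^\gamma$. We leave that case open, together with the symmetric weights of \cite{hyper} and the $\ell_2$ restricted isometry property.

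\appendix

\section{Proofs of Proposition~\ref{prop:upper} and Lemma~\ref{lem:dict}}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Both claims hold for $k=0$. Suppose they hold for $k$. The argument of $\eta$ in (\ref{eq:alista}) equals $\bm{x}^*+(\bm{I}-\bm{W}^T\bm{A})(\bm{x}^{(k)}-\bm{x}^*)$. It differs from $\bm{x}^*$ by at most $\delta(2\delta)^k=\theta^{(k)}$ in every entry. Thresholding therefore gives zero outside $\supp(\bm{x}^*)$ and leaves an error of at most $2\theta^{(k)}=(2\delta)^{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
For a node $\nu$ at level $t$, set $x^*_{(\nu,Y)}(u)=\rho^t\,\ind{Y=Y_\nu(u)}$. If $t\ge1$, row $(\nu,a,y)$ of $(\bm{H}-\rho\bm{R})\bm{x}^*(u)$ equals
\[
\rho^t\,\ind{h_a(Y_\nu(u))=y}-\rho\cdot\rho^{t-1}\,\ind{\psi_{\nu,a}(Y_{\pi(\nu,a)}(u))=y},
\]
which is zero by (\ref{eq:relay}). If $t=0$, it equals $\ind{h_a(Y_\nu(u))=y}$. This tests $O(\log n)$ affine equations in $u$ modulo $p\le n$, which gives item 1 of Definition~\ref{def:encode}. For item 2, take the columns of the output node whose values correspond to $f=1$.

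Each column of $\bm{H}$ has $q$ ones. The same column of $\bm{R}$ has at most $qs$ ones, all in rows of the next level. So the squared column norms of $\bm{A}$ lie in $[1,1+\rho^2s]$, and item 3 follows. The entries of $\bm{H}^T\bm{R}$ are at most $q$, and those of $\bm{R}^T\bm{R}$ are at most $qs$. Hence the entries of $\bm{A}^T\bm{A}-\bm{H}^T\bm{H}/q$ have magnitude at most $2\rho+\rho^2s\le3\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:coh}}

\begin{proof}
We fix the parameters first. Let $d=1+\lceil(w/\log T)^{1/3}\rceil$. Let $q$ be the least power of $4$ with
\begin{equation}\label{eq:q}
q^\gamma\ge144\,d^3T^2,
\end{equation}
and let $p$ be a prime in $[16q^4,32q^4]$. Split $\{1,\dots,q\}$ into two halves $I,I'$ of size $q'=q/2$.

\textbf{Step 1: vectors in general position.}
There are $v_1,\dots,v_q\in\F^d$ with two properties.
\begin{itemize}
\item[(G1)] Every nonzero $y\in\F^d$ satisfies $y^Tv_a=0$ for fewer than $2d$ indices $a$.
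\item[(G2)] For every nonzero $\Delta\in\F^{d\times d}$, the bipartite graph $\{(a,b)\in I\times I':v_a^T\Delta v_b=0\}$ has no matching of size $2d^2$.
\end{itemize}
To see this, draw the vectors independently and uniformly. By a union bound, (G1) fails with probability at most $p^d(q/p)^{2d}\le1/4$. For a fixed $\Delta\ne0$, each pair is an edge with probability at most $2/p$, and the pairs of a matching are independent. So (G2) fails with probability at most $p^{d^2}(2q^2/p)^{2d^2}=(4q^4/p)^{d^2}\le1/4$.

\textbf{Step 2: the relay.}
Let $\Sigma=(\F^{d\times d})^4$ and $\Gamma=(\F^d)^4$. Operations on $\Sigma$ and $\Gamma$ act on the four components separately. The tags are
\[
h_a(Y)=v_a^TY\quad(a\in I),\qquad h_b(Y)=Yv_b\quad(b\in I').
\]
Pack the registers into the binary digits of the entries of a tensor in $\F^{d\times d\times d}$, with $\lfloor\log p\rfloor\ge\log T$ registers per entry. There is room because $d^3\log T\ge w$. Let $Z_t$ be this tensor after $t$ instructions, viewed as a trilinear form. Then $Z_0$ is linear in the input. Instruction $t+1$ involves at most three entries of $Z_t$, and these entries determine $Z_{t+1}-Z_t$.

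For $0\le t<T$, level $t$ has a node $(t,\kappa,c)$ for each mode $\kappa\in\{1,2,3\}$ and each $c\le q$. Thus $s=3qT$. The value of $(t,1,c)$ is
\[
\big(Z_t(v_c,\cdot,\cdot),\ Z_t(e_{i_1},\cdot,\cdot),\ Z_t(e_{i_2},\cdot,\cdot),\ Z_t(e_{i_3},\cdot,\cdot)\big).
\]
Here $e_i$ is a standard basis vector, and $i_1,i_2,i_3$ are the first indices of the entries involved in instruction $t+1$. The values for modes $2$ and $3$ are defined in the same way.

Every node at level $t$ holds the three entries involved, so its value determines $Z_{t+1}-Z_t$. Hence the value of $(t,2,a)$ determines $Z_{t+1}(\cdot,v_a,\cdot)$. For $a\in I$, tag $a$ of node $(t+1,1,c)$ consists of the vectors $Z_{t+1}(y,v_a,\cdot)$ for four fixed vectors $y$. It is therefore a function of the value of $(t,2,a)$. Likewise, tag $b\in I'$ is a function of the value of $(t,3,b)$. The other two modes are symmetric, so (\ref{eq:relay}) holds. Any node at level $T-1$ determines the output. We take $\bm{A}$ from Lemma~\ref{lem:dict}.

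\textbf{Step 3: inclusion--exclusion.}
For $y\in\Gamma$, $a\in I$ and $b\in I'$, define the real numbers
\[
\varphi_a(y)=\frac{\ind{y=0}}{q'}-\frac{|\{b'\in I':yv_{b'}=0\}|}{q'^2},\qquad \varphi_b(y)=\frac{\ind{y=0}}{q'} .
\]
All of them have magnitude at most $2/q$. Put $\varphi(\Delta)=\sum_{a=1}^q\varphi_a(h_a(\Delta))$ for $\Delta\in\Sigma$. We claim that
\begin{equation}\label{eq:phi}
\varphi(0)=1,\qquad |\varphi(\Delta)|\le16d^3/q^2\quad\text{for all }\Delta\ne0.
\end{equation}
Let
\[
U=\{a\in I:v_a^T\Delta=0\},\quad V=\{b\in I':\Delta v_b=0\},\quad E=\{(a,b)\in I\times I':v_a^T\Delta v_b=0\}.
\]
The set $E$ contains $U\times I'$ and $I\times V$. Let $E^\circ$ be the rest of $E$. Then $|E|=q'|U|+q'|V|-|U||V|+|E^\circ|$, and so
\begin{equation}\label{eq:cancel}
\varphi(\Delta)=\frac{|U|+|V|}{q'}-\frac{|E|}{q'^2}=\frac{|U||V|-|E^\circ|}{q'^2}.
\end{equation}
For $\Delta=0$ this equals $1$.

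Let $\Delta\ne0$. By (G1), $|U|,|V|<2d$. If $a\notin U$, some component of $v_a^T\Delta$ is nonzero, so $a$ has degree less than $2d$ in $E^\circ$, again by (G1). The same holds for $b\notin V$. By (G2), applied to a nonzero component of $\Delta$, the graph $E^\circ$ has no matching of size $2d^2$. By K\H{o}nig's theorem it has a vertex cover of size less than $2d^2$. Hence $|E^\circ|<4d^3$, and (\ref{eq:cancel}) gives (\ref{eq:phi}).

\textbf{Step 4: the weight matrix.}
Define
\[
\bm{W}_{(\nu,a,y),(\nu',Y)}=\sqrt q\ \ind{\nu'=\nu}\ \varphi_a\big(y-h_a(Y)\big).
\]
The tags are linear and $\pi(\nu,a)\ne\nu$. So the entry of $\bm{W}^T\bm{A}$ at $(\nu,Y),(\nu,Y')$ is exactly $\varphi(Y'-Y)$. An entry between different nodes comes only from $\rho\bm{R}$. It is $-\rho$ times a sum of at most $q$ values of the functions $\varphi_a$, so its magnitude is at most $2\rho\le2/q^2$. Thus $\bm{W}^T\bm{A}$ has unit diagonal and $\tilde\mu\le16d^3/q^2$. By (\ref{eq:q}),
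\[
\tilde\mu s^2\le144\,d^3T^2\le q^\gamma\le s^\gamma .
\]
Two distinct values share fewer than $4d$ tags. So Lemma~\ref{lem:dict} gives $\mu\le4d/q+3\rho\le7d/q$, and $\mu s\le21dT\le s^\gamma$. This proves (\ref{eq:coh}).

\textbf{Step 5: sizes.}
Since $\log T\le w\le T$, we have $d=O((w/\log T)^{1/3})$ and $q,p,s=T^{O(1)}$. Therefore
\[
\log n=\log s+4d^2\log p=O\big(w^{2/3}\log^{1/3}T\big).
\]
Also $\rho\ge s^{-2}$, so $\underline{B}=\rho^{T-1}\ge s^{-2(T-1)}$. Finally, apply Proposition~\ref{prop:upper} with $\delta=s^{-1/2}\ge\tilde\mu s$. As $s\ge16$, the error after $8T$ layers is at most $(s^{-1/4})^{8T}<\underline{B}$. So the support has been found.
\end{proof}

\section{Proof of Theorem~\ref{thm:nsp}}

\begin{proof}
At the cost of constant factors, we may assume that all gates are NAND gates. Set
\[
L=\lceil\log(N+1)\rceil,\qquad r=\lceil CL\log L\rceil,\qquad \ell=64r^3,
\]
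where $C$ is a large constant depending on $\delta$. Let $q$ be the least power of $4$ with $q\ge40r^2/\delta$, and let $p$ be a prime in $(q,2q)$. Put $Q=\{1,\dots,q\}\subset\F$ and $\xi=8r^2/q\le\delta/5$.

The relay built in Steps 3 and 4 has $s\le6LD\,q^{4L}$ nodes. Since $D\le N$, we get $\log s=O(L\log(r/\delta))$. So for $C$ large enough,
\begin{equation}\label{eq:r}
4s\cdot8r^2<2^r .
\end{equation}
Identify $\F^{8r}$ with the polynomials of degree less than $8r$. Let $J_a\in\F^{r\times8r}$ map a polynomial to its first $r$ Taylor coefficients at $a$. We take $\Sigma=\F^{8r\times\ell}$, $\Gamma=\F^{r\times\ell}$ and $h_a(Y)=J_aY$ for $a\in Q$.

\textbf{Step 1: few collisions.}
We claim that every nonempty $E\subset\Sigma$ with $|E|\le4s$ has an element $Y$ such that fewer than $8r^2$ points $a$ satisfy $J_aY=J_aY'$ for some other $Y'\in E$. This is a form of the expansion of multiplicity codes proved by Kalev and Ta-Shma \cite{kts}. We include a short proof that follows the tangency count of \cite{esz}.

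Identify $\F^\ell$ with the field $\mathbb{K}$ of order $p^\ell$. Elements of $\Sigma$ become polynomials in $\mathbb{K}[X]$ of degree less than $8r$. Two of them share tag $a$ exactly when $(X-a)^r$ divides their difference. For $G\in\mathbb{K}[X,Z_0,\dots,Z_{r-1}]$ and $y\in\Sigma$, write
\[
G[y]=G\big(X,y,y',\dots,y^{(r-1)}\big)\in\mathbb{K}[X].
\]
If $G$ has total degree at most $r$, then $\deg G[y]<8r^2$. Such polynomials $G$ form a space of dimension at least $2^r$. By (\ref{eq:r}), one of them is nonzero and satisfies $G[y]=0$ for all $y\in E$. Choose it with the least total degree.

This $G$ involves some variable $Z_j$; take the largest such $j$. Write $G_i=\partial G/\partial Z_i$. Since $p>r$, the polynomial $G_j$ is nonzero. It has smaller degree than $G$, so $G_j[y]\ne0$ for some $y\in E$.

Suppose that $y+g\in E$, where $g\ne0$ vanishes at $a$ to order $e\ge r$. Since $e<8r<p$, each derivative $g^{(i)}$ with $i\le j$ vanishes at $a$ to order exactly $e-i\ge1$. Expanding $G$ gives
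\[
0=G[y+g]-G[y]=\sum_{i\le j}G_i[y]\,g^{(i)}+\big(\text{terms with at least two factors }g^{(i)},\ i\le j\big).
\]
Every term other than $G_j[y]\,g^{(j)}$ vanishes at $a$ to order greater than $e-j$. Hence $G_j[y](a)=0$. The polynomial $G_j[y]$ has fewer than $8r^2$ roots, which proves the claim.

\textbf{Step 2: the recovery conditions.}
We pass from expansion to (\ref{eq:nsp}) as in \cite{berinde}. Let $\mathcal{N}(i)$ be the set of $q$ rows in which column $i$ of $\bm{H}$ is nonzero. For a set $S$ of columns, let $\mathcal{N}(S)$ be the union of these sets. If $|S|\le4s$, apply Step 1 repeatedly within each node, removing one column at a time. This gives pairwise disjoint sets
\[
U_i\subset\mathcal{N}(i)\quad\text{with}\quad|U_i|\ge(1-\xi)q\qquad(i\in S).
\]
In particular, $|\mathcal{N}(S)|\ge(1-\xi)q|S|$.

Fix $\bm{v}\in\mathbb{R}^n$. Sort its entries by decreasing magnitude and cut them into consecutive groups $S_0,S_1,\dots$ of size $2s$, where the last group may be smaller. It suffices to prove (\ref{eq:nsp}) for $S=S_0$. Take the sets $U_i$ for $S_0$. For each $i\in S_0$ and each row $\lambda\in U_i$,
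\[
|v_i|\le|(\bm{H}\bm{v})_\lambda|+\sum_{j\ne i:\ \lambda\in\mathcal{N}(j)}|v_j| .
\]
Sum over all such $i$ and $\lambda$, and count how often each $|v_j|$ appears on the right.

An index $j\in S_0$ appears at most $|\mathcal{N}(j)\setminus U_j|\le\xi q$ times. For $k\ge1$, the indices in $S_k$ appear at most
\[
\sum_{j\in S_k}|\mathcal{N}(j)\cap\mathcal{N}(S_0)|\ \le\ q|S_0\cup S_k|-|\mathcal{N}(S_0\cup S_k)|\ \le\ 4s\xi q
\]
times in total, and each of them has $|v_j|\le\|\bm{v}_{S_{k-1}}\|_1/(2s)$. Altogether,
\[
(1-\xi)\|\bm{v}_{S_0}\|_1\le\|\bm{H}\bm{v}\|_1/q+3\xi\|\bm{v}\|_1 .
\]
Moreover, $\|\bm{H}\bm{v}\|_1\le q\|\bm{v}\|_1$ and $\|\rho\bm{R}\bm{v}\|_1/q\le\rho s\|\bm{v}\|_1\le\xi\|\bm{v}\|_1$. Since $5\xi\le\delta$, we obtain (\ref{eq:nsp}) with $\alpha=q^{-1/2}$.

Two distinct elements of $\Sigma$ share fewer than $8$ tags. Columns of $\bm{H}$ at different nodes are orthogonal, and $\bm{x}^*(u)$ has one nonzero entry per node. So Lemma~\ref{lem:dict} gives $\chi(\bm{A},\bm{A},\bm{x}^*(u))\le8/q+3\rho s\le\delta$.

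\textbf{Step 3: sweeps.}
Call a function of $u$ \emph{available} at a level if it is a function of the value of a single node at that level. Definition~\ref{def:relay} allows the following rule.
\begin{quote}
Let $Y(u)$ be a matrix with $8r$ rows and at most $\ell$ columns. If $J_aY(u)$ is available at level $t$ for every $a\in Q$, then level $t+1$ may contain a node with value $Y(u)$, padded with zeros.
\end{quote}
Let $\mathcal{A}=\{0,1\}^3$, and identify a bit $\beta$ with the letter $(\beta,0,0)$. Split $J_a$ into eight $r\times r$ blocks $J_a[\sigma]$, indexed by $\sigma\in\mathcal{A}$, so that $J_a(e_\sigma\otimes g)=J_a[\sigma]g$ for $g\in\F^r$. For a \emph{seed} $a\in Q^L$, a word $i\in\mathcal{A}^L$ and an array $z:\mathcal{A}^L\to\F$, set
\[
g^a_{L+1}(i)=e_1,\qquad g^a_l(i)=J_{a_l}[i_l]\,g^a_{l+1}(i),\qquad \hash_a(z)=\sum_iz(i)\,g^a_1(i)\in\F^r .
\]
Note that $g^a_l$ depends only on the seed entries $a_l,\dots,a_L$.

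Let $z_1,\dots,z_\kappa$ be arrays that may depend on $u$. Suppose that, at the current level, the tuple $(\hash_{a^1}(z_1),\dots,\hash_{a^\kappa}(z_\kappa))$ is available for all seeds $a^1,\dots,a^\kappa$. Let $\Omega$ be a finite set. For $\omega\in\Omega$, $l\le L$ and $\sigma\in\mathcal{A}^\kappa$, let $M^\omega_l(\sigma)$ be a fixed $d\times d$ matrix, where $d(8r)^{\kappa-1}\le\ell$. Fix $y_0\in\F^d$. For a tuple of words $i=(i^1,\dots,i^\kappa)$, write
\[
z(i)=\prod_jz_j(i^j),\qquad y^\omega_0(i)=y_0,\qquad y^\omega_l(i)=M^\omega_l(i^1_l,\dots,i^\kappa_l)\,y^\omega_{l-1}(i).
\]
We claim that $\kappa L$ further levels, each with at most $|\Omega|q^{\kappa L}$ nodes, make
\begin{equation}\label{eq:sweep}
\sum_iz(i)\,y^\omega_L(i)
\end{equation}
available for every $\omega$. We call these levels a \emph{sweep}.

To prove the claim, consider the tensors
\begin{align*}
\Phi_l&=\sum_iz(i)\ y^\omega_l(i)\otimes\bigotimes_{j=1}^\kappa g^{a^j}_{l+1}(i^j),\\
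\Psi_l&=\sum_iz(i)\ y^\omega_{l-1}(i)\otimes\bigotimes_{j=1}^\kappa\Big(e_{i^j_l}\otimes g^{a^j}_{l+1}(i^j)\Big).
\end{align*}
Both depend only on $u$, $\omega$ and the seed entries beyond position $l$. The tensor $\Phi_0=y_0\otimes\bigotimes_j\hash_{a^j}(z_j)$ is available by assumption.

Suppose that $\Phi_{l-1}$ is available for all $\omega$ and all seeds. We have
\[
\Phi_{l-1}=\big(I_d\otimes J_{a^1_l}\otimes\dots\otimes J_{a^\kappa_l}\big)\Psi_l .
\]
Remove the factors $J_{a^j_l}$ one at a time. After factor $j$ is removed, the tensor does not depend on $a^j_l$. Read along that mode, it is a matrix with $8r$ rows and at most $d(8r)^{\kappa-1}$ columns. So the rule applies, with one new node for each choice of $\omega$ and of the remaining seed entries. After $\kappa$ levels, $\Psi_l$ is available.

The tensor $\Phi_l$ is the image of $\Psi_l$ under the linear map
\[
y\otimes\bigotimes_j(e_{\sigma_j}\otimes g_j)\ \longmapsto\ M^\omega_l(\sigma_1,\dots,\sigma_\kappa)\,y\otimes\bigotimes_jg_j ,
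\]
so it is available at the same level. Finally, $\Phi_L$ is the tensor product of (\ref{eq:sweep}) with $e_1^{\otimes\kappa}$. This proves the claim.

\textbf{Step 4: simulating the circuit.}
Index the inputs, the gates and one wire with constant value $1$ by words in $\{0,1\}^L$. Let the array $z$ hold their values, and let it vanish on all other words. Initially every gate has value $0$. In one \emph{round}, all gates are recomputed from the current values and the other wires keep theirs. After $D$ rounds all gates are correct.

On bits we have $\mathrm{NAND}(x,y)=1\cdot1-xy$ and $x=x\cdot x$. So a round has the form
\[
z^+(k)=\sum_{i,i'}P(k,i,i')\,z(i)\,z(i'),
\]
where $P$ depends only on the circuit. Regard $P$ as an array on $\mathcal{A}^L$ through the letters $(k_l,i_l,i'_l)$. A tilde denotes an array composed with the reversal of words.

Level $0$ has one node for each seed $a$, holding $\hash_a(z)$ for the initial array. This value is affine in $u$. Suppose now that $\hash_a(z)$ is available for all $a$. Two sweeps carry out one round.

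The first sweep makes two copies. Take $\kappa=1$, $d=2r$, $\omega=(c,c')\in Q^L\times Q^L$, $y_0=(e_1,e_1)$ and
\[
M^\omega_l(\sigma)=\mathrm{diag}\big(J_{c_{L+1-l}}[\sigma],\ J_{c'_{L+1-l}}[\sigma]\big).
\]
Then (\ref{eq:sweep}) equals $(\hash_c(\tilde z),\hash_{c'}(\tilde z))$.

The second sweep multiplies. The hashes of $\tilde P$ do not depend on $u$, so the hypothesis of Step 3 now holds for $(z_1,z_2,z_3)=(\tilde z,\tilde z,\tilde P)$. Take $\kappa=3$, $d=r$, $\omega=c\in Q^L$, $y_0=e_1$ and
\[
M^\omega_l\big(\sigma,\sigma',(\beta,\beta',\beta'')\big)=\ind{\sigma=\beta',\ \sigma'=\beta''}\ J_{c_{L+1-l}}[\beta].
\]
The indicators match the arguments of the two copies of $\tilde z$ with the last two arguments of $\tilde P$. The matrices reverse the word a second time. So (\ref{eq:sweep}) equals $\hash_c(z^+)$.

After $D$ rounds, a last sweep reads the output gate $o$. It has $\kappa=d=|\Omega|=1$, $y_0=1$ and $M_l(\sigma)=\ind{\sigma=o_l}$. We have built a relay with $4LD+L+1\le6LD$ levels of at most $q^{4L}$ nodes each, as stated at the start.

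\textbf{Step 5: sizes and uniformity.}
Lemma~\ref{lem:dict} gives
\[
\log n=\log s+8r\ell\log p=O(L^5),\qquad \log(1/\underline{B})\le6LD\log(2qs)=O(DL^3).
\]
Row and column indices have $\polylog N$ bits. The maps $h_a$, $\pi$ and $\psi_{\nu,a}$ are given by the formulas above, which involve $\polylog N$ field elements. A hash of $\tilde P$ or of the initial array is a sum over $8^L$ words, and can be accumulated with a counter of $3L$ bits. So the construction runs in space $\polylog N$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:coh} and~\ref{cor:nsp}}

\begin{lemma}\label{lem:solver}
Let $\bm{A}$ encode $f$. Suppose that a learned solver has depth at most $K$ on the instances $(\bm{A},\bm{x}^*(u))$ at accuracy $\underline{B}/3$. Then $f$ has a circuit of size $\poly(n)$ and depth $K+\polylog n$.
\end{lemma}

\begin{proof}
These instances have $\Lambda\le\poly(n)$. Fix a distribution of $u$. Compute $\bm{b}(u)$, apply the solver, and test whether $|\hat x_i|>\underline{B}/2$ for some $i$ in the fixed set of Definition~\ref{def:encode}. This circuit outputs $f(u)$ with probability at least $2/3$.

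We finish with the usual majority argument; compare \cite{freund}. There are finitely many circuits of the given size and depth. By the minimax theorem, some distribution over them is correct with probability at least $2/3$ on every input. Let $n_0\le n$ be the number of input bits. By Hoeffding's inequality, the majority of $18n_0+1$ independent samples errs on a given input with probability less than $2^{-n_0}$. So some such majority is correct on all inputs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coh}]
Suppose that a superlinear solver exists, with exponent $1-c$. Take any program with $w$ registers and $T=\lceil2^{\tau w}\rceil$ instructions, where $w$ is large. Apply Theorem~\ref{thm:coh} with $\gamma=1/2$. Then $\tilde\mu s<1/2$, so the ALISTA condition holds. Also $\log n=O(\tau^{1/3}w)$ and $\log(1/\underline{B})=O(T\log T)$.

Lemma~\ref{lem:solver} gives a circuit of size $2^{O(\tau^{1/3}w)}$ and depth $T^{1-c}\poly(w)$. The constant in the exponent of the size does not depend on $\tau$. For small $\tau$ and all large $w$, the size is at most $2^{\beta w}$ and the depth is at most $T^{1-c/2}$. This contradicts Assumption~\ref{as:seq}.
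\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nsp}]
By the null space property, linear programming recovers $\bm{x}^*$ in polynomial time. Circuit evaluation is P-complete \cite{ghr}, and Theorem~\ref{thm:nsp} reduces it to finding the support. A uniform NC algorithm runs in space $\polylog n=\polylog N$. So it would place P in polylogarithmic space, and padding would give $\mathrm{EXP}=\mathrm{PSPACE}$. This proves item 1. Item 2 follows from Theorem~\ref{thm:nsp} and Lemma~\ref{lem:solver}.

For item 3 we iterate the speed-up, as \cite{hhl} does for quantum linear solvers. By Theorem~\ref{thm:nsp} and Lemma~\ref{lem:solver}, a superlinear solver converts every circuit of size $N$ and depth $D$ into one of size $2^{\polylog N}$ and depth $D^{1-c}\polylog N$. Apply this conversion $j$ times, for a fixed $j$. The size is still $2^{\polylog N}$, and the depth is at most $N^{(1-c)^j}\polylog N$. Choosing $j$ with $(1-c)^j<\gamma$ contradicts Assumption~\ref{as:deep}.
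\end{proof}

\end{document}
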